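\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\hth}{\hat{\theta}_{n,k}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Simulation Thresholds for Efficient Minimum Distance Estimation and Indirect Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition on the number $k$ of simulations for the spline-based indirect inference estimator of Nickl and P\"otscher (2010) to attain the Cram\'er-Rao bound, for densities of any smoothness $\tau>1/2$ and simulators of any H\"older order $\alpha\in(0,1]$. With $n$ observations, $k\geq n^{3/2}$ always suffices, and $k/n\to\infty$ suffices exactly when $\alpha(2\tau+1)\geq3$. Below the threshold even $\sqrt n$-consistency can fail.
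\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a random sample from a member $p(\theta_0)$ of a parametric family of densities that can be simulated but not evaluated. Indirect inference estimates $\theta_0$ by generating synthetic data $\rho(V_1,\theta),\ldots,\rho(V_k,\theta)$ from $p(\theta)$ and choosing $\theta$ so that an auxiliary estimator computed from them is closest to its counterpart computed from the observations. Building on Beran (1977), Nickl and P\"otscher (2010), henceforth NP, used rate-optimal spline density estimators for this purpose. For densities of Besov smoothness $\tau$, their main theorem states the following.

\begin{enumerate}
\item If $\tau>1/2$ and $\rho$ is H\"older continuous in $\theta$ of some order $\alpha$, the estimator is asymptotically efficient provided $k/n^2\to\infty$.
\item If $\tau>3/2$, $\rho$ has H\"older continuous second derivatives, and further conditions on the model and the splines hold, then $k/n\to\infty$ is enough. In this case $k/n\to\kappa\in(0,\infty)$ multiplies the asymptotic variance by $1+1/\kappa$.
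\end{enumerate}

NP left open whether this trade-off between regularity and simulation effort is real or a product of their proofs.

\textit{We determine the trade-off exactly. For the same estimator, and under only the regularity assumptions of the first result, we find an explicit sequence $k^*(n)=o(n^{3/2})$ with the following property: when $k$ is at least of order $n$, the normal limit above holds for all admissible models and simulators if and only if $k/k^*(n)\to\infty$.} For Lipschitz simulators, for example, the condition $\tau>3/2$ becomes $\tau\geq1$ when $k/n\to\infty$, and $\tau>1$ when $k/n\to\kappa$. Neither bound can be lowered, even for infinitely differentiable simulators. We also show that the trade-off disappears if both samples are smoothed at one common, coarser resolution.

The proof isolates a centered process $R(\theta)$ in the objective function. It records how the simulated points move, as $\theta$ varies, across the error of the auxiliary density estimator. There are two steps.

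\begin{enumerate}
\item For sufficiency, we bound the increments of $R$ by a $K$-functional of that error. The objective function is never differentiated, and only its oscillation near $\theta_0$ matters.
\item For necessity, we build simulators containing a rotation that leaves the model unchanged but makes these bounds tight. The process $R$ then displaces the minimum of the objective function.
\end{enumerate}

We briefly discuss related work. Remark 4(iii) of NP anticipates intermediate sufficient conditions but does not state any. The closest later paper is Gach and P\"otscher (2011), which uses nonparametric maximum likelihood auxiliary estimators, allows misspecification, and also needs $k$ of larger order than $n^2$. Kaji, Manresa and Pouliot (2023) obtain the factor $1+\lim n/k$ for a different, adversarial estimator under conditions on the estimated discriminator. Kristensen and Salani\'e (2017) derive higher-order expansions for the effect of simulation on extremum estimators. We are not aware of earlier necessary conditions for the estimator of NP.

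Replacing differentiability of a simulator by stochastic equicontinuity goes back to McFadden (1989) and Pakes and Pollard (1989), who treat a fixed number of moments. Balancing a rough noise term against a quadratic drift is the idea behind Kim and Pollard (1990). Smoothing model and data identically to cancel bias appears in Basu and Lindsay (1994) and Altissimo and Mele (2009). The chaining and decoupling techniques we use are standard; see van der Vaart and Wellner (1996) and de la Pe\~na and Gin\'e (1999).

Section 2 fixes notation, Section 3 states the results, and Section 4 collects facts about splines. Section 5 proves the theorems, using upper bounds from Section 6 and lower bounds from Section 7. An appendix contains a maximal inequality.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $\mathcal L^p([0,1])$, and $\langle\cdot,\cdot\rangle$ for the inner product of $\mathcal L^2$. For a weight $w>0$ put $\langle f,g\rangle_w=\langle f,wg\rangle$ and $\|f\|_w^2=\langle f,f\rangle_w$. The relation $a\lesssim b$ means $a\leq Cb$ for a constant $C$ not depending on sample sizes or resolution levels, and $a\asymp b$ means $a\lesssim b\lesssim a$.

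For $s>0$ the Besov space $\mathcal B_s=\mathcal B^s_{2\infty}$ has the norm
\[
\|f\|_{s,2}=\|f\|_2+\sup_{0<z<1}z^{-s}\|\Delta_z^af\|_2 .
\]
Here $a$ is the smallest integer exceeding $s$, and the $a$-th difference $\Delta_z^af(x)$ is set to zero if $x+az>1$. For $s>1/2$, $\mathsf B_s$ denotes the continuous elements of $\mathcal B_s$; on this space $\|f\|_\infty\lesssim\|f\|_{s,2}$. We use the $K$-functional
\[
[f]_\delta=\inf\{\|f-f_1\|_2+\delta\|f_1'\|_2:\ f_1\text{ absolutely continuous}\},
\]
a seminorm bounded by $\|f\|_2$. It is equivalent to the $\mathcal L^2$-modulus of continuity (DeVore and Lorentz (1993), Theorem 6.2.4), so that
\begin{equation}\label{Kfun}
\|f\|_{s,2}\asymp\|f\|_2+\sup_{\delta>0}\delta^{-s}[f]_\delta\qquad(0<s<1).
\end{equation}
For such $s$ the definition gives $\|fg\|_{s,2}\leq\|f\|_\infty\|g\|_{s,2}+\|g\|_\infty\|f\|_{s,2}$, and $\|1/f\|_{s,2}\leq c^{-1}+c^{-2}\|f\|_{s,2}$ if $f\geq c>0$.

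\section{Main Results}

Let $\{p(\theta):\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^b$, be probability densities on $[0,1]$, and let $X_1,X_2,\ldots$ be i.i.d.\ with density $p_0=p(\theta_0)$. Let $V_1,V_2,\ldots$ be i.i.d.\ elements of a measurable space, independent of the data. For each $\theta$, the measurable map $\rho(\cdot,\theta)$ takes values in $[0,1]$, and $\rho(V_i,\theta)$ has density $p(\theta)$.

For $r\geq2$, let $\mathcal S_l(r)$ consist of the $r-2$ times continuously differentiable functions on $[0,1]$ that are polynomials of degree less than $r$ on each dyadic cell of length $2^{-l}$. Let $\pi_l^{(r)}$ be the $\mathcal L^2$-projection onto this space and $K_l^{(r)}$ its kernel. Given orders $r_*,r\geq2$ and levels $j,J$, the auxiliary estimators are
\[
p_n=\frac1n\sum_{i=1}^nK_j^{(r_*)}(X_i,\cdot),\qquad p_k(\theta)=\frac1k\sum_{i=1}^kK_J^{(r)}(\rho(V_i,\theta),\cdot).
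\]
The estimator $\hth$ is any measurable minimizer over $\Theta$ of
\[
\Q(\theta)=\int_0^1(p_n-p_k(\theta))^2p_n^{-1},
\]
with $\Q=0$ if $p_n$ is not everywhere positive. Such a minimizer exists if $\Theta$ is compact and $\rho$ is continuous in $\theta$ (NP, Proposition 1). The next two assumptions are Assumptions P1 and R(i) of NP.

\medskip
\textbf{Assumption P: (i)} $\Theta$ is compact, $p_0$ is positive on $[0,1]$, and $p(\theta,x)$ is continuous in $\theta$ for each $x$. No $\theta\neq\theta_0$ has $p(\theta)=p_0$ almost everywhere.

\textbf{(ii)} The densities $p(\theta)$ form a bounded set in $\mathsf B_\tau$, where $\tau>1/2$.

\textbf{(iii)} On an open ball $B\subseteq\Theta$ around $\theta_0$, each $p(\cdot,x)$ is twice continuously differentiable, with $\sup_B|\nabla_\theta p|\in\mathcal L^2$ and $\sup_B|\nabla^2_\theta p|\in\mathcal L^1$. With $\dot p=\nabla_\theta p(\theta_0)$, the Fisher information $\Psi=\int\dot p\dot p^\top/p_0$ is positive definite.

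\textbf{(iv)} The coordinates of $\dot p$ lie in $\mathsf B_\varsigma$ for some $\varsigma>1/2$.

\medskip
\textbf{Assumption R:} For some $\alpha\in(0,1]$ and all $\theta,\theta'\in\Theta$,
\[
\delta(\theta,\theta'):=\sup_v|\rho(v,\theta)-\rho(v,\theta')|\lesssim|\theta-\theta'|^\alpha .
\]

Let $\mathcal M(\tau,\alpha)$ be the class of all triples of a model, a true parameter and a simulator that satisfy these assumptions with the given $\tau$ and $\alpha$. Put $u=1/(2\tau+1)$ and
\[
k^*(n)=\begin{cases}
n^{1+u}\log n&\text{if }\alpha<2u,\\
n^{1+u}&\text{if }\alpha=2u,\\
n^{1+3u-\alpha}&\text{if }\alpha>2u,\ \tau>1,\\
n^{2-\alpha}\log n&\text{if }2u<\alpha<1,\ \tau=1,\\
n&\text{if }\alpha=\tau=1,\\
n^{\min\{2-\alpha\tau,\ (2-\alpha)/(2-3u)\}}&\text{if }\alpha>2u,\ \tau<1.
\end{cases}
\]
All conclusions of the main theorem of NP are instances of
\begin{equation}\label{clt}
(1/n+1/k)^{-1/2}(\hth-\theta_0)\to^dN(0,\Psi^{-1}).
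\end{equation}
When $k/n\to\infty$ this is asymptotic efficiency. With $\dot\ell=\dot p/p_0$, define
\[
S=\frac1n\sum_{i=1}^n\dot\ell(X_i)-\frac1k\sum_{i=1}^k\dot\ell(\rho(V_i,\theta_0)).
\]
The two averages are independent and centered, so $(1/n+1/k)^{-1/2}S\to^dN(0,\Psi)$. Hence (\ref{clt}) follows from
\begin{equation}\label{lin}
\hth-\theta_0=\Psi^{-1}S+o_p(n^{-1/2}).
\end{equation}

\begin{theorem}\label{main}
Let $r_*,r\geq2$, $1/2<\tau<r_*\wedge r$ and $0<\alpha\leq1$. Suppose $k=k(n)$ satisfies $\liminf k/n>0$, and let $2^j\asymp n^u$ and $2^J\asymp k^u$.

a. The limit (\ref{clt}) holds for every element of $\mathcal M(\tau,\alpha)$ if and only if $k/k^*(n)\to\infty$. In that case (\ref{lin}) holds as well.

b. $\sqrt n(\hth-\theta_0)$ is bounded in probability for every element of $\mathcal M(\tau,\alpha)$ if and only if $\liminf k/k^*(n)>0$.

c. The counterexamples in Parts a and b can be chosen with $b=1$ and $p(\theta)$ affine in $\theta$. If $\alpha=1$, one can also take $\rho$ infinitely differentiable in $\theta$, with each derivative bounded uniformly in $(v,\theta)$.
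\end{theorem}

We have $k^*(n)\lesssim n^{1+u}\log n$, and for $\alpha=1$ the exponent of $k^*$ tends to $3/2$ as $\tau\downarrow1/2$. Also, $k^*(n)=O(n)$ exactly when $\alpha\geq3u$, and $k^*(n)=o(n)$ exactly when $\alpha>3u$. This gives the following.

\begin{corollary}
Consider the setting of Theorem \ref{main}.

a. If $k\geq n^{3/2}$, then $\hth$ is asymptotically efficient. No smaller exponent works for all $\tau>1/2$, even for $\alpha=1$.

b. Efficiency holds throughout $\mathcal M(\tau,\alpha)$ for all sequences with $k/n\to\infty$ if and only if $\alpha(2\tau+1)\geq3$.

c. If $k/n\to\kappa\in(0,\infty)$, then $\sqrt n(\hth-\theta_0)\to^dN(0,(1+1/\kappa)\Psi^{-1})$ throughout $\mathcal M(\tau,\alpha)$ if and only if $\alpha(2\tau+1)>3$.
\end{corollary}

The next result shows that the threshold is the price of using auxiliary estimators tuned for density estimation.

\begin{theorem}\label{matched}
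Suppose Assumptions P and R hold and $\liminf k/n>0$. If $r_*=r\geq2$ and $j=J\to\infty$ with $2^{3j}=o(n^\alpha)$, then (\ref{lin}) and (\ref{clt}) hold.
\end{theorem}

\begin{remark}
(i) For $k$ not of larger order than $n^2$, NP require $r\geq4$, their Assumption P2 on the derivatives of $p(\theta)$, and their Assumption R(ii) on those of $\rho$. None of these is used here. By Part c of Theorem \ref{main}, imposing them would not lower the threshold for $\alpha=1$.

(ii) The necessity statements concern this estimator and the worst case over $\mathcal M(\tau,\alpha)$, and the counterexample may depend on the sequence $k(n)$. They are not lower bounds for arbitrary simulation-based procedures.
\end{remark}

\section{Dyadic Splines}

Fix $r\geq2$ and write $\pi_l=\pi_l^{(r)}$. Equivalence of norms on polynomials, rescaled to each cell, gives for $F\in\mathcal S_l(r)$
\begin{equation}\label{inv}
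\|F'\|_p\lesssim2^l\|F\|_p\ \ (p=2,\infty),\qquad\|F\|_\infty\lesssim2^{l/2}\|F\|_2,\qquad\|F'\|_\infty\lesssim2^{l/2}\|F'\|_2 .
\end{equation}
By duality, $\|K_l^{(r)}(x,\cdot)\|_2\lesssim2^{l/2}$. We also have
\begin{equation}\label{jack}
\|f-\pi_lf\|_2\lesssim2^{-ls}\|f\|_{s,2}\ \ (0<s<r),\qquad\|f-\pi_lf\|_2\lesssim[f]_{2^{-l}}
\end{equation}
by Jackson's inequality (DeVore and Lorentz (1993), (12.3.2)), and
\begin{equation}\label{shad}
\|\pi_lf\|_p\lesssim\|f\|_p\qquad(p=1,\infty)
\end{equation}
by Shadrin (2001) and duality. Finally, rescale the inequality $\|h'\|_2\lesssim\|h\|_2+\|h^{(r)}\|_2$ to each cell, where $F^{(r)}=0$. For smooth $f$ this gives
\begin{equation}\label{simul}
\|(F-f)'\|_2\lesssim2^l\|F-f\|_2+2^{-l(r-1)}\|f^{(r)}\|_2 .
\end{equation}

\begin{lemma}\label{couple}
Let $f\in\mathcal L^2$ and $\delta>0$.

a. $[\pi_lf]_\delta\lesssim\min\{[f]_\delta,\ (1\wedge2^l\delta)\|f\|_2\}$.

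b. If $|x-x'|\leq\delta$, then $|\pi_lf(x)-\pi_lf(x')|\lesssim2^{l/2}[f]_\delta$.

c. If $X,X'$ have densities on $[0,1]$ bounded by a fixed constant and $|X-X'|\leq\delta$, then $E(f(X)-f(X'))^2\lesssim[f]_\delta^2$.
\end{lemma}

\begin{proof}
Write $f=f_0+f_1$ with $f_1'\in\mathcal L^2$, and let $\bar f_1$ be the cellwise average of $f_1$. The first inequality in (\ref{inv}) holds on each cell. With (\ref{jack}) and Poincar\'e's inequality it gives
\[
\|(\pi_lf_1)'\|_2\lesssim2^l\|\pi_lf_1-\bar f_1\|_2\lesssim\|f_1'\|_2 .
\]
Since $\|\pi_lf_0\|_2\leq\|f_0\|_2$, Parts a and b follow from (\ref{inv}). For Part c, $E(f_0(X)-f_0(X'))^2\lesssim\|f_0\|_2^2$, while Cauchy-Schwarz and Fubini give
\[
E(f_1(X)-f_1(X'))^2\leq\delta\int_0^1f_1'(y)^2\Pr(|X-y|\leq\delta)\,dy\lesssim\delta^2\|f_1'\|_2^2 .
\]
Now take the infimum over decompositions.
\end{proof}

\section{Proofs}

Write $d=2^j$, $D=2^J$, $\pi_*=\pi_j^{(r_*)}$, $\pi=\pi_J^{(r)}$ and $h=\theta-\theta_0$. The hypotheses of either theorem imply
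\begin{equation}\label{stand}
k\gtrsim n,\qquad d\wedge D\to\infty,\qquad d^2=o(n),\qquad D^2\log k=o(k).
\end{equation}
By Lemma \ref{cons} below we may work on the event that $p_n$ lies between two fixed positive constants. Let $E_V$, $\Pr_V$ and $\|\cdot\|_{(q)}$ denote expectation, probability and $L^q$-norm conditional on the data. Define
\begin{gather*}
w=1/p_n,\qquad e=p_n-\pi p_0,\qquad g=we,\qquad Z(\theta)=p_k(\theta)-\pi p(\theta),\\
W(\theta)=\|Z(\theta)\|_w^2-E_V\|Z(\theta)\|_w^2,\qquad
R(\theta)=-2\langle g,Z(\theta)-Z(\theta_0)\rangle+W(\theta)-W(\theta_0).
\end{gather*}
The processes $Z$, $W$ and $R$ are conditionally centered. They are continuous in $\theta$, so their suprema are measurable.

\subsection{An Intermediate Result}

\begin{proposition}\label{expand}
Suppose Assumptions P and R hold, with $k$, $j$ and $J$ as in either theorem. Then $\hth$ is consistent. For every sequence $\eps_n\to0$, uniformly in $|h|\leq\eps_n$,
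\begin{equation}\label{exp}
\Q(\theta)-\Q(\theta_0)=h^\top\Psi h-2h^\top S+R(\theta)+o_p(|h|^2+n^{-1/2}|h|).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{cons}, $\Q$ converges uniformly in probability to $\int(p(\theta)-p_0)^2/p_0$. This function is continuous on the compact set $\Theta$ and vanishes only at $\theta_0$, which proves consistency.

\textbf{Step 1:} Expansion. With $\Delta=\pi(p(\theta)-p_0)$,
\begin{equation}\label{three}
\Q(\theta)=\|e-Z(\theta)\|_w^2+\|\Delta\|_w^2-2\langle\Delta,e-Z(\theta)\rangle_w .
\end{equation}
The first term, minus its value at $\theta_0$, equals $R(\theta)+m(\theta)-m(\theta_0)$, where
\[
m(\theta)=E_V\|Z(\theta)\|_w^2=\frac1k\Big(\int\|K_J^{(r)}(x,\cdot)\|_w^2\,p(\theta,x)\,dx-\|\pi p(\theta)\|_w^2\Big).
\]
By P(iii) and dominated convergence, $p(\theta)-p_0-h^\top\dot p$ is $O(|h|^2)$ in $\mathcal L^1$ and $o(|h|)$ in $\mathcal L^2$. Hence $|m(\theta)-m(\theta_0)|\lesssim D|h|/k=o(n^{-1/2}|h|)$. Since $\pi\dot p\to\dot p$ in $\mathcal L^2$ and $\|w-1/p_0\|_\infty=o_p(1)$, we also get $\|\Delta\|_w^2=h^\top\Psi h+o_p(|h|^2)$.

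Put $f=w\,\pi\dot p$, and read vector statements coordinatewise. By (\ref{shad}), $\|\Delta-h^\top\pi\dot p\|_1\lesssim|h|^2$. By Lemma \ref{cons}, $\sup_\theta\|e-Z(\theta)\|_\infty=o_p(1)$. The inner product in (\ref{three}) therefore equals
\begin{equation}\label{cross}
h^\top\langle f,p_n-p_k(\theta_0)\rangle-h^\top\langle f,Z(\theta)-Z(\theta_0)\rangle+o_p(|h|^2).
\end{equation}
Lemmas \ref{couple}a and \ref{cons} give, uniformly in $\delta$,
\[
[p_n]_\delta\lesssim[p_0]_\delta+(d\delta)^{1/2}\|p_n-\pi_*p_0\|_2=O_p(\delta^{1/2}),\qquad[\pi\dot p]_\delta\lesssim\delta^{1/2}.
\]
As $\pi\dot p$ is uniformly bounded, (\ref{Kfun}) and the rules following it show $\sup_\delta\delta^{-1/2}[f]_\delta=O_p(1)$. By Lemmas \ref{mom}a and \ref{chain},
\[
\sup_{|h|\leq\eps_n}|\langle f,Z(\theta)-Z(\theta_0)\rangle|=O_p(k^{-1/2}\eps_n^{\alpha/2})=o_p(n^{-1/2}).
\]

\textbf{Step 2:} The score. It remains to show that the first inner product in (\ref{cross}) is $S+o_p(n^{-1/2})$.

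In the setting of Theorem \ref{main}, fix $1/2<s<\tau\wedge\varsigma\wedge1$, so that $\dot\ell\in\mathsf B_s$. By (\ref{jack}) and Lemma \ref{cons}, $\|f-\dot\ell\|_2=O_p(d^{-s})$ and $\|p_n-p_k(\theta_0)\|_2=O_p(d^{-\tau})$. Since $d^{-s-\tau}=o(n^{-1/2})$, we may replace $f$ by $\dot\ell$. Now
\[
\langle\dot\ell,p_n\rangle-\frac1n\sum_i\dot\ell(X_i)=\frac1n\sum_i(\pi_*\dot\ell-\dot\ell)(X_i)
\]
has variance $o(1/n)$ and mean $-\langle\dot\ell-\pi_*\dot\ell,p_0-\pi_*p_0\rangle=O(d^{-s-\tau})$. The same argument applies to $p_k(\theta_0)$.

In the setting of Theorem \ref{matched}, $\pi_*=\pi$. Put $f_0=\pi\dot p/\pi p_0$. Both $\|f-f_0\|_2$ and $\|p_n-p_k(\theta_0)\|_2$ are $O_p(\sqrt{D/n})$, so we may replace $f$ by $f_0$. The result is the centered statistic $S$ with $\pi f_0$ in place of $\dot\ell$. Since $\pi f_0\to\dot\ell$ in $\mathcal L^2$, the difference has variance $o(1/n)$.
\end{proof}

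\subsection{The Threshold}

In the setting of Theorem \ref{main}, the size of $R$ is governed by
\[
\omega(\delta)=\Big(\sum_{l=j}^{j\vee J}2^{-2l\tau}(1\wedge2^l\delta)^2\Big)^{1/2}.
\]
The function $\omega$ is nondecreasing and $\omega(\delta)/\delta$ is nonincreasing. Since $D\gtrsim d$ and $\sqrt{D/k}\asymp D^{-\tau}$,
\begin{equation}\label{omD}
\sqrt{D/k}\,(1\wedge D\delta)\lesssim\omega(\delta).
\end{equation}
Moreover,
\begin{equation}\label{decay}
\omega(\eta\delta)\lesssim\eta^{1/2}\omega(\delta)\qquad\text{for }\eta\lesssim1,\ \delta\lesssim1/d .
\end{equation}
It suffices to check this for $\eta\leq1$. Passing from $\delta$ to $\eta\delta$ multiplies the summands with $2^l\delta\leq1$ by $\eta^2$. If $l_0$ is the first remaining index, then $2^{l_0}\delta\lesssim1$, and the remaining summands total at most $\eta\delta\sum_{l\geq l_0}2^{l(1-2\tau)}\lesssim\eta2^{-2l_0\tau}\leq\eta\,\omega(\delta)^2$.

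Define
\[
\Lambda_n=nk^{-1/2}\omega(n^{-\alpha/2})\times\begin{cases}\sqrt{\log k}&\text{if }\alpha<2u,\\1&\text{if }\alpha\geq2u.\end{cases}
\]
Summing the series and using $2\tau u=1-u$ gives
\[
\Lambda_n^2\asymp\begin{cases}
n^{1+u}k^{-1}\log k&\text{if }\alpha<2u,\\
n^{1+u}k^{-1}&\text{if }\alpha=2u,\\
n^{1+3u-\alpha}k^{-1}&\text{if }\alpha>2u,\ \tau>1,\\
n^{2-\alpha}k^{-1}\big(1+\min\{\log^+(k/n),\log n\}\big)&\text{if }\alpha>2u,\ \tau=1,\\
\min\{n^{2-\alpha\tau}k^{-1},\ n^{2-\alpha}k^{-(2-3u)}\}&\text{if }\alpha>2u,\ \tau<1.
\end{cases}
\]
Comparison with the definition of $k^*$ shows that, along any subsequence,
\begin{equation}\label{tri}
\Lambda_n\to0\iff k/k^*(n)\to\infty,\qquad\qquad\Lambda_n\to\infty\iff k/k^*(n)\to0 .
\end{equation}

\subsection{Proof of Sufficiency in Theorem \ref{main} and of Theorem \ref{matched}}

In Theorem \ref{main} assume $\liminf k/k^*(n)>0$, so that $\Lambda_n=O(1)$. For Theorem \ref{matched} set instead $\Lambda_n=(D^3/n^\alpha)^{1/2}\to0$. We claim that there are data-dependent $B_n=O_p(1)$ with
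\begin{equation}\label{osc}
E_V\sup_{|h|\leq x/\sqrt n}|R(\theta)|\leq B_n\,x\Lambda_n/n\qquad\text{for all }x\geq1 .
\end{equation}

In Theorem \ref{main}, Lemmas \ref{mom}a and \ref{upper} and (\ref{omD}) give, for fixed $q\geq2$,
\begin{equation}\label{Rinc}
\|R(\theta)-R(\theta')\|_{(q)}\leq B_n'k^{-1/2}\omega(\delta(\theta,\theta')),
\end{equation}
where $B_n'=O_p(1)$ does not depend on the simulator. If $\alpha\geq2u$, then $n^{-\alpha/2}\lesssim1/d$. For $|\theta-\theta'|=\eta x/\sqrt n$ with $\eta\leq2$, (\ref{decay}) gives $\omega(\delta(\theta,\theta'))\lesssim x\eta^{\alpha/2}\omega(n^{-\alpha/2})$. Lemma \ref{chain} now yields (\ref{osc}).

If $\alpha<2u$, Lemmas \ref{mom}b and \ref{upper} give
\[
E_V\sup_\Theta|R|=O_p\big(k^{-1/2}(d^{-\tau}\sqrt{\log k}+D^{-\tau}\log k)\big).
\]
The first term dominates because $k\gtrsim n^{1+u}$, and (\ref{osc}) follows.

In Theorem \ref{matched}, $\|g\|_2=O_p(\sqrt{D/n})$. Lemma \ref{mom}a bounds the left side of (\ref{Rinc}) by $O_p(1)D^{3/2}|\theta-\theta'|^\alpha/n$, and Lemma \ref{chain} gives (\ref{osc}) again.

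Summing (\ref{osc}) over dyadic shells, we obtain for $M\geq1$
\begin{equation}\label{peel}
E_V\sup_{\theta\in\Theta}\frac{|R(\theta)|}{M^2/n+|h|^2}\lesssim\frac{B_n\Lambda_n}{M}.
\end{equation}
Put $\hat h=\hth-\theta_0$. By consistency, (\ref{exp}) applies at $\hat h$. For large $M$, the supremum in (\ref{peel}) is below half the least eigenvalue of $\Psi$ with probability arbitrarily close to one. Since $S=O_p(n^{-1/2})$, the inequality $\Q(\hth)\leq\Q(\theta_0)$ then gives $\hat h=O_p(n^{-1/2})$.

If $\Lambda_n\to0$, then (\ref{peel}) shows that $R$ is $o_p(1/n)$ at both $\hth$ and $\theta_0+\Psi^{-1}S$. Comparing $\Q$ at these two points gives
\[
(\hat h-\Psi^{-1}S)^\top\Psi(\hat h-\Psi^{-1}S)\leq o_p(1/n),
\]
which is (\ref{lin}).

\subsection{Proof of the Remaining Parts of Theorem \ref{main}}\label{nec}

Suppose $k/k^*(n)$ does not tend to infinity. By (\ref{tri}) we can pass to a subsequence along which $\Lambda_n\to\Lambda\in(0,\infty]$, with $\Lambda=\infty$ if $\liminf k/k^*(n)=0$. All limits below are taken along this subsequence, which we thin as needed. We construct an example in which (\ref{clt}) fails and, if $\Lambda=\infty$, so does $\sqrt n$-consistency.

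Let $\Theta=[-1/2,1/2]$ and $\theta_0=0$. For $\vartheta\in\{0,1\}$ put
\begin{equation}\label{model}
\bar p(x)=1+\frac\vartheta5\sum_{l\geq1}2^{-l\tau}\cos(2\pi2^lx),\qquad p(\theta,x)=\frac{\bar p(x)+2+\theta(2x-1)}3 .
\end{equation}
Then $\bar p$ is a density with values in $[1/2,3/2]$. It lies in $\mathsf B_\tau$, since $\sum_l2^{-l\tau}(1\wedge2^lz)^a\lesssim z^\tau$ for $a>\tau$. So Assumption P holds.

Let $(H\cos\Phi,H\sin\Phi)$ be the first two coordinates of a uniform point on the unit sphere in $\mathbb R^3$. The angle $\Phi$ is uniform and independent of $H$. By Archimedes' theorem,
\[
Y_t=\tfrac12\big(1+H\cos(\Phi+t)\big)
\]
is uniform on $[0,1]$ for each $t$. Let $G_\theta$ be the distribution function of the density $1+\theta(2x-1)$. Take $V=(\iota,\bar X,U,H,\Phi,\xi)$ with independent components: $\iota$ is uniform on $\{1,2,3\}$, $\bar X$ has density $\bar p$, $U$ is uniform on $[0,1]$, and $\xi$ is a countable array of independent Bernoulli$(1/2)$ variables. For a function $t(\theta)=t(\theta,\xi)$ with $t(0)=0$, set
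\[
\rho(V,\theta)=\begin{cases}\bar X&\text{if }\iota=1,\\G_\theta^{-1}(U)&\text{if }\iota=2,\\Y_{t(\theta)}&\text{if }\iota=3.\end{cases}
\]
For every choice of $t$ this simulates (\ref{model}). The map $(\theta,y)\mapsto G_\theta^{-1}(y)$ is infinitely differentiable on $\Theta\times[0,1]$, and
\[
\delta(\theta,\theta')\leq|\theta-\theta'|+\sup_\xi|t(\theta)-t(\theta')| .
\]

\textbf{Case 1:} $\alpha>2u$. We may assume that $k/n$ is either bounded or divergent. Take $\vartheta=1$ if $\tau\leq1$ and $k/n\to\infty$. Otherwise take $\vartheta=0$ and note that then $\omega(\delta)\lesssim d^{1-\tau}\delta$. For $L\geq1$ let
\[
t(\theta)=L\,\mathrm{sign}(\theta)|\theta|^\alpha .
\]
Assumption R holds. For $\alpha=1$, which always falls under this case, the simulator is as required in Part c. We show that there are $c_0,C_0>0$ such that, for all $L,M\geq1$,
\begin{equation}\label{claim1}
L^{1/2}\Lambda\geq C_0M^2\quad\Longrightarrow\quad\liminf\Pr(\sqrt n|\hth|>M)\geq c_0 .
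\end{equation}
If $\Lambda=\infty$, this rules out $\sqrt n$-consistency with $L=1$. If $\Lambda<\infty$, choose $M$ so large that the conclusion of (\ref{claim1}) contradicts (\ref{clt}), and then choose $L$. This is possible because $\Psi$ does not depend on $L$.

For $A\geq1$ to be chosen, put $\theta_n=AM/\sqrt n$, $t_n=L\theta_n^\alpha$ and $\sigma_n=k^{-1/2}\omega(t_n)$. Then $dt_n\to0$. The following bounds hold for large $n$, with constants independent of $A$, $L$ and $M$. Define
\begin{equation}\label{Gamma}
\Gamma(f,t)=\big(E_V(f(Y_t)-f(Y_0))^2\big)^{1/2}.
\end{equation}
By Lemma \ref{lower}, there is an event $E_n$, determined by the data and of probability at least $1/2$, on which $\Gamma(\pi g,t_n)\gtrsim\omega(t_n)$ and (\ref{Rinc}) holds for $q=4/\alpha$ with $B_n'\lesssim1$. We work on $E_n$.

Conditioning on $\iota$ shows that the linear part of $R(\theta_n)$ has conditional variance at least $4\Gamma(\pi g,t_n)^2/(3k)\gtrsim\sigma_n^2$. The proof of Lemma \ref{mom} splits $W(\theta_n)-W(0)$ into two parts. The off-diagonal part is uncorrelated with the linear part. The diagonal part has $L^2$-norm $O(\sqrt{D/k}\,\sigma_n)=o(\sigma_n)$, by (\ref{diag}) and (\ref{omD}). Together with (\ref{Rinc}) this gives
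\[
\sigma_n\lesssim\|R(\theta_n)\|_{(2)}\leq\|R(\theta_n)\|_{(4)}\lesssim\sigma_n .
\]
By H\"older's inequality, $E_V|R(\theta_n)|\geq\|R(\theta_n)\|_{(2)}^3/\|R(\theta_n)\|_{(4)}^2\gtrsim\sigma_n$. As $R(\theta_n)$ is centered, its negative part carries half of this expectation. The Paley-Zygmund inequality yields $c_1>0$ with
\[
{\Pr}_V(R(\theta_n)\leq-c_1\sigma_n)\geq c_1 .
\]

On the other hand, (\ref{Rinc}), (\ref{decay}) and Lemma \ref{chain} give $E_V\sup_{|\theta|\leq M/\sqrt n}|R(\theta)|\lesssim A^{-\alpha/2}\sigma_n$. Fix $A$ so large that this supremum exceeds $c_1\sigma_n/2$ with conditional probability at most $c_1/2$. Then, with unconditional probability at least $c_1/4$,
\[
R(\theta_n)\leq\inf_{|\theta|\leq M/\sqrt n}R(\theta)-c_1\sigma_n/2 .
\]
By (\ref{exp}), $\sup_{|\theta|\leq\theta_n}|\Q(\theta)-\Q(0)-R(\theta)|\lesssim A^2M^2/n$ with probability at least $1-c_1/8$. By (\ref{decay}), $n\sigma_n\gtrsim L^{1/2}\Lambda_n$. So if $C_0$ is large enough, then $\Q(\theta_n)<\inf_{|\theta|\leq M/\sqrt n}\Q(\theta)$ with probability at least $c_1/8$. This proves (\ref{claim1}).

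\medskip
\textbf{Case 2:} $\alpha\leq2u$. Suppose first that $k\leq n^{1+u/2}$ along a further subsequence. The exponent of $k^*$ for H\"older order $\alpha'$ tends to $1+u$ as $\alpha'\downarrow2u$. So Case 1 applies with some $\alpha'\in(2u,1)$ and $\Lambda=\infty$, and its example belongs to $\mathcal M(\tau,\alpha)$.

We may therefore assume $n^{1+u/2}\leq k\leq n^2$, the upper bound coming from $\Lambda>0$. Take $\vartheta=0$ and put $\sigma_n=k^{-1/2}d^{-\tau}\lesssim\Lambda_n/n$.

\textit{Construction.} Let $L\geq1$, let $M_n\leq\log n$ be bounded away from zero, and put $\eps_n=M_n/\sqrt n$. Thin the subsequence so that $2\eps_n\leq1/2$ and so that consecutive members $n<n'$ satisfy
\[
2\log n'/\sqrt{n'}<\eps_n,\qquad d(n')\geq n .
\]
The windows $[\eps_n,2\eps_n]$ are then disjoint. In the window of index $n$ place
\[
N=N_n=\big\lfloor\min\{\eps_n(Ld)^{1/\alpha}/2,\ n^{1/8}\}\big\rfloor
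\]
disjoint open intervals $I_{nl}$ of length $2(Ld)^{-1/\alpha}$, with midpoints $\theta_{nl}$. Define
\[
t(\theta)=L\,\xi_{nl}\,\mathrm{dist}(\theta,I_{nl}^c)^\alpha\quad\text{on }I_{nl},\qquad t(\theta)=0\quad\text{elsewhere}.
\]
Then $|t(\theta)-t(\theta')|\leq L|\theta-\theta'|^\alpha$, so Assumption R holds, and $t(\theta_{nl})=\xi_{nl}/d$. If $\alpha<2u$, then $\log N\asymp\log k$. If $\alpha=2u$, then $N$ is large whenever $M_nL^{1/\alpha}$ is. In both cases $\sigma_n\sqrt{\log N}\gtrsim\Lambda_n/n$ for large $n$, provided $N\geq2$, with a constant independent of $L$ and $(M_n)$.

\textit{Outside the window.} Let $T_n=\{|\theta|\leq2\log n/\sqrt n\}$. On $T_n\setminus[\eps_n,2\eps_n]$ we have $0\leq t\leq1/n$, and hence $\delta(\theta,0)\lesssim\log n/\sqrt n$. Since $p_0=1$, we have $g=e/p_n$ with $e\in\mathcal S_j(r_*)$. Thus (\ref{inv}) gives $[g]_\delta\leq\delta\|g'\|_2\lesssim d\delta\|e\|_2=O_p(d^{1-\tau}\delta)$. Both $d/\sqrt n$ and $d/D$ tend to zero polynomially in $n$. Lemma \ref{mom}b therefore shows
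\begin{equation}\label{quiet}
\sup_\Theta|W(\theta)-W(0)|=o_p(\sigma_n),\qquad\sup_{T_n\setminus[\eps_n,2\eps_n]}|R(\theta)|=o_p(\sigma_n).
\end{equation}

\textit{Inside the window.} The same bound, applied on $T_n$ to the simulator with $t\equiv0$, controls the contribution of the draws with $\iota=2$. Indexing the components of $V_i$ by $i$, we get uniformly in $l\leq N$
\[
R(\theta_{nl})=-\frac2k\sum_{i=1}^k\xi_{i,nl}\,z_i+o_p(\sigma_n),\qquad z_i=\mathbf 1\{\iota_i=3\}\big(\pi g(Y_{i,1/d})-\pi g(Y_{i,0})\big).
\]
Given the data, the $z_i$ are i.i.d.\ and centered, with variance $v^2=\Gamma(\pi g,1/d)^2/3$. By Lemma \ref{lower}a, $v\gtrsim d^{-\tau}$ with probability tending to one. By (\ref{inv}), $|z_i|\leq2\|\pi g\|_\infty=O_p(\sqrt D\,v)$. Chebyshev's inequality gives $\sum z_i^2=kv^2(1+o_p(1))$. It also gives $|\sum z_i|\leq v\sqrt{k\log N}/4$ except with probability $16/\log N$.

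Given the data and the $z_i$, the variables
\[
\beta_l=\sum_i(2\xi_{i,nl}-1)z_i\Big/\Big(\sum_iz_i^2\Big)^{1/2},\qquad l\leq N,
\]
are i.i.d. By the Berry-Esseen theorem, their distribution function is within $O_p(\sqrt{D/k})=o_p(N^{-2})$ of the standard normal one. So, for $N$ above an absolute constant and on an event of probability tending to one, each $\beta_l$ exceeds $\sqrt{\log N}$ with conditional probability at least $N^{-2/3}$. Their maximum then does so with conditional probability at least $1-\exp(-N^{1/3})$.

Now $2\sum_i\xi_{i,nl}z_i=\sum z_i+\beta_l(\sum z_i^2)^{1/2}$. Hence there is $c>0$, independent of $L$ and $(M_n)$, such that for every $\eta>0$
\begin{equation}\label{dip}
\liminf\Pr\Big(\min_{l\leq N}R(\theta_{nl})\leq-c\Lambda_n/n\Big)\geq1-\eta
\end{equation}
whenever $\liminf N_n$ is large enough in terms of $\eta$.

\textit{Conclusion for $\Lambda=\infty$.} Take $L=1$ and $M_n\to\infty$ with $M_n^2=o(\Lambda_n)$. By (\ref{exp}) and (\ref{dip}), $\min_l\Q(\theta_{nl})-\Q(0)\leq-c\Lambda_n/(2n)$ with probability tending to one. By (\ref{exp}) and (\ref{quiet}), $\sup_{|\theta|\leq M/\sqrt n}|\Q(\theta)-\Q(0)|=o_p(\Lambda_n/n)$ for each fixed $M$. Thus $\sqrt n|\hth|\to\infty$ in probability.

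\textit{Conclusion for $\Lambda<\infty$.} The event $\{nS^2/\Psi\leq c\Lambda/4\}$ has a limiting probability $2\eta>0$ that does not depend on the simulator. Take a constant $M_n=m>0$ so small that
\[
4\Psi m^2+2m\sqrt{c\Lambda\Psi}\leq c\Lambda/4,\qquad\Pr(|N(0,\Psi^{-1})|\leq2m)<\eta/2 .
\]
Then take $L$ so large that (\ref{dip}) holds. On the intersection of the two events, (\ref{exp}) shows that $n(\Q(\theta)-\Q(0))$ is at most $-3c\Lambda/4+o_p(1)$ at some $\theta_{nl}$. By (\ref{quiet}), it is at least $-c\Lambda/4-o_p(1)$ uniformly on $2m<\sqrt n|\theta|\leq M$. Hence
\[
\liminf\Pr\big(\sqrt n|\hth|\notin(2m,M]\big)\geq\eta\qquad\text{for every }M .
\]
Since $k/n\to\infty$, this contradicts (\ref{clt}). The proof of Theorem \ref{main} is complete.

\section{Upper Bounds for Spline Projection Estimators}

Assumptions P and R and condition (\ref{stand}) are in force throughout this section.

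\begin{lemma}\label{mom}
Let $f\in\mathcal L^2$, and define $W$ with any weight $0<w\lesssim1$. Both $f$ and $w$ may depend on the data.

a. Let $\delta(\theta,\theta')\leq\delta$, $\lambda=1\wedge D\delta$ and $2\leq q\leq k/D$. With constants independent of $q$ and of the simulator,
\begin{align*}
\|\langle f,Z(\theta)-Z(\theta')\rangle\|_{(q)}&\lesssim\sqrt{q/k}\,\min\{[f]_\delta,\lambda\|f\|_2\},\\
\|W(\theta)-W(\theta')\|_{(q)}&\lesssim q\lambda\sqrt D/k .
\end{align*}

b. If $\theta_0\in T\subseteq\Theta$ and $\sup_T\delta(\theta,\theta_0)\leq\delta$, then for large $k$
\begin{align*}
E_V\sup_T|\langle f,Z(\theta)-Z(\theta_0)\rangle|&\lesssim\sqrt{(\log k)/k}\,\big([f]_\delta+\|f\|_2/k\big),\\
E_V\sup_\Theta|W(\theta)-W(\theta_0)|&\lesssim\sqrt D\,(\log k)/k .
\end{align*}
\end{lemma}

\begin{proof}
a. Put $\zeta_i(\theta)=K_J^{(r)}(\rho(V_i,\theta),\cdot)-\pi p(\theta)$, so that $Z(\theta)=k^{-1}\sum\zeta_i(\theta)$. Let
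\[
a_i=\zeta_i(\theta)-\zeta_i(\theta'),\qquad b_i=w(\zeta_i(\theta)+\zeta_i(\theta')).
\]
The variable $\langle a_i,f\rangle$ is the centered version of $\pi f(\rho(V_i,\theta))-\pi f(\rho(V_i,\theta'))$. By Lemma \ref{couple}b,c applied to $\pi f$, its standard deviation is $\lesssim[\pi f]_\delta$ and its absolute value is $\lesssim\sqrt D[\pi f]_\delta$. For any $I\subseteq\{1,\ldots,k\}$, Bernstein's inequality gives
\begin{equation}\label{bern}
\Big\|\sum_{i\in I}\langle a_i,f\rangle\Big\|_{(q)}\lesssim(\sqrt{qk}+q\sqrt D)[\pi f]_\delta\lesssim\sqrt{qk}\,[\pi f]_\delta .
\end{equation}
With Lemma \ref{couple}a this proves the first bound.

Next, $W(\theta)-W(\theta')$ is the centered version of $k^{-2}\sum_{i,i'}\langle a_i,b_{i'}\rangle$. We have $\|b_i\|_2\lesssim\sqrt D$ and, by duality, $\|a_i\|_2\lesssim\lambda\sqrt D$. For the diagonal part, Hoeffding's inequality gives
\begin{equation}\label{diag}
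\Big\|k^{-2}\sum_i\big(\langle a_i,b_i\rangle-E_V\langle a_i,b_i\rangle\big)\Big\|_{(q)}\lesssim\sqrt q\,\lambda Dk^{-3/2}.
\end{equation}
The off-diagonal part is already centered, and
\[
\sum_{i\neq i'}\langle a_i,b_{i'}\rangle=4\cdot2^{-k}\sum_{I\subseteq\{1,\ldots,k\}}\ \sum_{i\in I}\langle a_i,F_I\rangle,\qquad F_I=\sum_{i'\notin I}b_{i'} .
\]
Here $F_I$ is conditionally independent of $(a_i)_{i\in I}$. Since $E_V\|F_I\|_2^2\lesssim kD$, the bounded differences inequality gives $\big\|\|F_I\|_2\big\|_{(q)}\lesssim\sqrt{qkD}$. Apply (\ref{bern}) conditionally on $F_I$, together with Lemma \ref{couple}a. Each inner sum then has $L^q$-norm $\lesssim\sqrt{qk}\,\lambda\sqrt{qkD}=qk\lambda\sqrt D$, and the second bound follows.

b. Apply Lemma \ref{chain} with $q=\log k$, $\beta=\alpha$ and $\eps=\mathrm{diam}\,\Theta$. For the first claim, Part a allows $A_0\asymp\sqrt{q/k}([f]_\delta+\|f\|_2/k)$ and $A\asymp\sqrt{q/k}\,D\|f\|_2$. For the second it allows $A_0\asymp q\sqrt D/k$ and $A\asymp DA_0$. In both cases $A/A_0\lesssim k^2$, so $(A/A_0)^{b/(\alpha q)}$ is bounded.
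\end{proof}

\begin{lemma}\label{cons}
We have $E\|p_n-\pi_*p_0\|_2^2\lesssim d/n$ and $\sup_\theta E\|Z(\theta)\|_2^2\lesssim D/k$. Furthermore,
\[
\|p_n-p_0\|_\infty+\sup_\theta\|\pi p(\theta)-p(\theta)\|_\infty+\sup_\theta\|Z(\theta)\|_\infty=o_p(1).
\]
\end{lemma}

\begin{proof}
The moment bounds follow from independence and the $\mathcal L^2$-bound on the kernel. The spline spaces are nested, so (\ref{inv}) and (\ref{jack}) give, for any $1/2<s<\tau\wedge1$,
\[
\|\pi_lp(\theta)-p(\theta)\|_\infty\leq\sum_{m\geq l}\|(\pi_{m+1}-\pi_m)p(\theta)\|_\infty\lesssim2^{-l(s-1/2)} .
\]
By (\ref{inv}), $\|p_n-\pi_*p_0\|_\infty^2=O_p(d^2/n)$. Lemma \ref{mom}b with $w=1$ gives $\sup_\theta\|Z(\theta)\|_2^2=O_p(D(\log k)/k)$, and hence $\sup_\theta\|Z(\theta)\|_\infty^2=O_p(D^2(\log k)/k)$. Now use (\ref{stand}).
\end{proof}

\begin{lemma}\label{upper}
In the setting of Theorem \ref{main}, $\|g\|_2=O_p(d^{-\tau})$ and $\sup_{\delta>0}[g]_\delta/\omega(\delta)=O_p(1)$.
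\end{lemma}

\begin{proof}
By Lemma \ref{cons} and (\ref{jack}) it suffices to argue on an event where $p_n\asymp1$ and $\|p_n-p_0\|_2\lesssim d^{-\tau}$. There $\|g\|_2\lesssim\|e\|_2\lesssim d^{-\tau}$, and $\|w'\|_\infty\lesssim d$ by (\ref{inv}).

The function $p_0$ extends to an element of $\mathcal B^\tau_{2\infty}(\mathbb R)$ (DeVore and Sharpley (1993)). The Fourier transform of the extension has $\mathcal L^2$-norm $\lesssim2^{-l\tau}$ outside $[-2^l,2^l]$. Let $p^{[l]}$ be obtained by truncating the transform to that interval, inverting, and restricting to $[0,1]$. Put $A_m^2=\sum_{l=j}^m4^{l(1-\tau)}$. For $m\geq j$ and integers $a>\tau$, Plancherel's theorem gives
\[
\|p_0-p^{[l]}\|_2\lesssim2^{-l\tau},\qquad\|(p^{[l]})^{(a)}\|_2\lesssim2^{l(a-\tau)},\qquad\|(p^{[m]}-p^{[j]})'\|_2\lesssim A_m .
\]
By (\ref{simul}), $\|(p_n-p^{[j]})'\|_2\lesssim d^{1-\tau}$ and $\|(\pi p_0-p^{[J]})'\|_2\lesssim D^{1-\tau}$. Since $j-J$ is bounded above, the product rule gives $\|g'\|_2\lesssim A_{j\vee J}$. In the same way, for $j\leq m\leq J$ the function $g_m=w(p_n-p^{[m]})$ satisfies
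\[
\|g_m'\|_2\lesssim A_m,\qquad\|g-g_m\|_2\lesssim2^{-m\tau}\leq2^{-m}A_m .
\]
If $\delta>1/d$, then $[g]_\delta\leq\|g\|_2\lesssim\omega(\delta)$. If $\delta\leq2^{-(j\vee J)}$, then $[g]_\delta\lesssim\delta A_{j\vee J}=\omega(\delta)$. Otherwise $2^{-m-1}<\delta\leq2^{-m}$ for some $j\leq m<J$, and approximating $g$ by $g_m$ gives $[g]_\delta\lesssim\delta A_m\leq\omega(\delta)$.
\end{proof}

\section{Lower Bounds for Spline Projection Estimators}

The seminorm $\Gamma(\cdot,t)$ defined in (\ref{Gamma}) is bounded by $2\|\cdot\|_2$. By Lemma \ref{couple}c and rotation invariance,
\begin{equation}\label{Gsub}
\Gamma(f,t)\lesssim[f]_t,\qquad\Gamma(f,mt)\leq m\Gamma(f,t)\quad(m\in\mathbb N).
\end{equation}
With $I=[1/4,3/4]$, we also have
\begin{equation}\label{Glow}
\Gamma(f,t)^2\gtrsim\frac1t\int_I\int_{|y-x|\leq t/8}(f(y)-f(x))^2\,dy\,dx\qquad(0<t\leq1).
\end{equation}
To see this, note that $(v_1,v_2)=(H\cos\Phi,H\sin\Phi)$ has density at least $1/(2\pi)$ on the unit disk. The affine map $(v_1,v_2)\mapsto(Y_0,Y_t)$ has absolute determinant $(\sin t)/4$. A point $(x,y)$ in the domain of integration has a preimage with $|v_1|\leq1/2$ and $|v_2|\leq(t+t^2)/(4\sin t)\leq0.6$, which lies in the disk. So $(Y_0,Y_t)$ has density $\gtrsim1/t$ on that domain.

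\begin{lemma}\label{lower}
Consider the model (\ref{model}) in the setting of Theorem \ref{main}. There is $c>0$ with the following properties.

a. If $\vartheta=0$, then with probability tending to one, $\Gamma(\pi g,t)\geq c\,d^{1-\tau}t$ for all $0<t\leq1/d$.

b. Let $\vartheta=1$, $\tau\leq1$ and $k/n\to\infty$. For every positive sequence $t_n$ with $dt_n\to0$, we have $\Gamma(\pi g,t_n)\geq c\,\omega(t_n)$ with probability at least $3/4$ for large $n$.
\end{lemma}

\begin{proof}
a. Here $e=p_n-1$ and $\|g-e\|_2\lesssim\|e\|_\infty\|e\|_2=o_p(d^{-\tau})$. Let $l=j-l_0$ for a constant $l_0$. The interval $I$ consists of $N=2^{l-1}$ cells of length $2^{-l}$. Let $\varphi_m$ equal $2^{(l+1)/2}\sin(2\pi2^lx)$ on the $m$-th cell and zero elsewhere. These functions are orthonormal, integrate to zero, and satisfy $\|\varphi_m'\|_2\lesssim2^l$.

Put $\psi_m=\pi_*\pi\varphi_m$. By (\ref{jack}), $\|\psi_m-\varphi_m\|_2\lesssim2^l(1/d+1/D)$, so we can fix $l_0$ such that $\|\psi_m\|_2\geq1/2$. The $\psi_m$ integrate to zero, $\|\psi_m\|_\infty\lesssim\sqrt d$, and their Gram matrix has operator norm at most one. Since $\langle\pi e,\varphi_m\rangle=n^{-1}\sum_i\psi_m(X_i)$, the variable $n\sum_m\langle\pi e,\varphi_m\rangle^2$ has mean at least $N/4$. Its variance is at most
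\[
\frac1nE\Big(\sum_m\psi_m(X_1)^2\Big)^2+2\sum_{m,m'}\langle\psi_m,\psi_{m'}\rangle^2\lesssim\frac{N^2d}n+N=o(N^2).
\]
It therefore exceeds $N/8$ with probability tending to one.

Let $8\cdot2^{-l}\leq t'\leq16\cdot2^{-l}$. Restrict (\ref{Glow}) to pairs $x,y$ in the same cell, and let $\bar f$ be the cellwise average of $f$. By Bessel's inequality,
\[
\Gamma(f,t')^2\gtrsim\int_I(f-\bar f)^2\geq\sum_m\langle f,\varphi_m\rangle^2 .
\]
As $N/n\asymp d^{-2\tau}$, we get $\Gamma(\pi g,t')\geq\Gamma(\pi e,t')-2\|g-e\|_2\gtrsim d^{-\tau}$ for all such $t'$, with probability tending to one. Every $t\leq1/d$ has a multiple $t'=mt$ in this range with $m\lesssim1/(dt)$. Now apply (\ref{Gsub}).

b. Let $F=\frac1{15}\sum_{l>j}2^{-l\tau}\cos(2\pi2^l\cdot)$ be the tail of the series for $p_0$. By (\ref{Glow}) and orthogonality on $I$, for $t\leq1$,
\[
\Gamma(F,t)^2\gtrsim\sum_{l>j}2^{-2l\tau}\,\frac1t\int_0^{t/8}\sin^2(\pi2^lz)\,dz\gtrsim\omega(t)^2 .
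\]
Work on the event used in the proof of Lemma \ref{upper}, with constants chosen so that its probability is at least $3/4$. We have
\[
F=(p_0-\pi p_0)+\big(p_n-(p_0-F)\big)-p_ng .
\]
The first term has $\mathcal L^2$-norm $\lesssim D^{-\tau}\lesssim\omega(1/D)$. By (\ref{simul}), applied to the trigonometric polynomial $p_0-F$, the derivative of the second term has $\mathcal L^2$-norm $\lesssim d^{1-\tau}$. For the third term,
\[
\Gamma(p_ng,t)\leq\|p_n\|_\infty\Gamma(g,t)+t\|p_n'\|_\infty\|g\|_2\lesssim\Gamma(g,t)+d^{1-\tau}t .
\]
Finally, $\|g-\pi g\|_2\lesssim[g]_{1/D}\lesssim\omega(1/D)$. Altogether there are $c',C'>0$ with
\begin{equation}\label{Gfinal}
\Gamma(\pi g,t)\geq c'\omega(t)-C'\big(\omega(1/D)+d^{1-\tau}t\big)\qquad(0<t\leq1).
\end{equation}

For a constant $A\geq1$, let $t'=mt_n$ be the smallest positive multiple of $t_n$ with $t'\geq A/D$. Since $D/d\to\infty$, we have $dt'\to0$. By (\ref{decay}), $\omega(1/D)\lesssim A^{-1/2}\omega(t')$. Since $\tau\leq1$,
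\[
\omega(t')^2/(d^{1-\tau}t')^2\geq\#\{l:\ j\leq l\leq J,\ 2^lt'\leq1\}\to\infty .
\]
For a sufficiently large fixed $A$, (\ref{Gfinal}) thus gives $\Gamma(\pi g,t')\geq c'\omega(t')/2$ for large $n$. If $m=1$ we are done. Otherwise $t'\leq2A/D$, and (\ref{Gsub}) gives
\[
\Gamma(\pi g,t_n)\gtrsim t_n\,\omega(t')/t'\gtrsim t_nD\,\omega(1/D)\geq\omega(t_n).
\]
None of the constants depends on the sequence $t_n$.
\end{proof}

\appendix

\section{Appendix: A Maximal Inequality}

\begin{lemma}\label{chain}
Let $\theta_0\in T\subseteq\{\theta\in\mathbb R^b:|\theta-\theta_0|\leq\eps\}$, $0<\beta\leq1$, $q\geq2b/\beta$ and $0<A_0\leq A$. Suppose a process $Y$ with continuous paths on $T$ satisfies
\[
\|Y(\theta)-Y(\theta')\|_{(q)}\leq A(|\theta-\theta'|/\eps)^\beta,\qquad\|Y(\theta)-Y(\theta_0)\|_{(q)}\leq A_0 .
\]
Then $E_V\sup_T|Y(\theta)-Y(\theta_0)|\leq C(b,\beta)A_0(A/A_0)^{b/(\beta q)}$. In particular, the first condition alone gives the bound $C(b,\beta)A$.
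\end{lemma}

\begin{proof}
Choose $2^{-m}\eps$-nets $T_m\subseteq T$ with at most $3^b2^{mb}$ points. Let $m_0\geq0$ be the least integer with $A2^{-m_0\beta}\leq A_0$. Link each point of $T_{m+1}$ to a nearest point of $T_m$ for $m\geq m_0$, and each point of $T_{m_0}$ to $\theta_0$. The expected maximum of $N$ variables is at most $N^{1/q}$ times their largest $L^q$-norm. By continuity, the expected supremum is thus bounded by a constant times
\[
2^{m_0b/q}A_0+\sum_{m\geq m_0}2^{mb/q}A2^{-m\beta}\lesssim2^{m_0b/q}A_0,
\]
where we used $b/q\leq\beta/2$. Finally, $2^{m_0}\leq2(A/A_0)^{1/\beta}$.
\end{proof}

\section*{References}

Altissimo, F. \& A. Mele (2009): Simulated non-parametric estimation of dynamic models. \textit{Review of Economic Studies} 76, 413-450.

Basu, A. \& B.~G. Lindsay (1994): Minimum disparity estimation for continuous models: Efficiency, distributions and robustness. \textit{Annals of the Institute of Statistical Mathematics} 46, 683-705.

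Beran, R. (1977): Minimum Hellinger distance estimates for parametric models. \textit{Annals of Statistics} 5, 445-463.

de la Pe\~na, V.~H. \& E. Gin\'e (1999): \textit{Decoupling: From Dependence to Independence.} Springer-Verlag.

DeVore, R.~A. \& G.~G. Lorentz (1993): \textit{Constructive Approximation.} Springer-Verlag.

DeVore, R.~A. \& R.~C. Sharpley (1993): Besov spaces on domains in $\mathbb R^d$. \textit{Transactions of the American Mathematical Society} 335, 843-864.

Gach, F. \& B.~M. P\"otscher (2011): Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. \textit{Mathematical Methods of Statistics} 20, 288-326. arXiv:1012.3851.

Kaji, T., E. Manresa \& G. Pouliot (2023): An adversarial approach to structural estimation. \textit{Econometrica} 91, 2041-2063.

Kim, J. \& D. Pollard (1990): Cube root asymptotics. \textit{Annals of Statistics} 18, 191-219.

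Kristensen, D. \& B. Salani\'e (2017): Higher-order properties of approximate estimators. \textit{Journal of Econometrics} 198, 189-208.

McFadden, D. (1989): A method of simulated moments for estimation of discrete response models without numerical integration. \textit{Econometrica} 57, 995-1026.

Nickl, R. \& B.~M. P\"otscher (2010): Efficient simulation-based minimum distance estimation and indirect inference. \textit{Mathematical Methods of Statistics} 19, 327-364. arXiv:0908.0433.

Pakes, A. \& D. Pollard (1989): Simulation and the asymptotics of optimization estimators. \textit{Econometrica} 57, 1027-1057.

Shadrin, A.~Yu. (2001): The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: A proof of de Boor's conjecture. \textit{Acta Mathematica} 187, 59-137.

van der Vaart, A.~W. \& J.~A. Wellner (1996): \textit{Weak Convergence and Empirical Processes.} Springer-Verlag.

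\end{document}
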